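# A polynomial-time approximation scheme for choosing a hierarchical plan with random task durations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm for choosing, in advance and within a budget, among the alternatives of a task tree built from sequence, parallel and choice nodes. The durations of the tasks are independent and are given as tables. For every fixed $\varepsilon>0$, the algorithm finds a plan whose probability of missing the deadline $(1+\varepsilon)T$ is at most $1+\varepsilon$ times the least achievable probability of missing $T$, plus $\xi$. Its running time is polynomial in the input and in $1/\xi$. The same method gives a polynomial-time approximation scheme for the expected makespan. The depth of the tree and the shapes of the distributions are unrestricted. Unless P = NP, the deadline cannot be kept exact and the running time cannot be polynomial in $1/\varepsilon$, even for trees of depth three without costs.

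## 1 Introduction

A hierarchical plan combines primitive tasks in sequence and in parallel. When the durations are random, the distribution of its completion time can have an exponentially large support. This difficulty motivated a line of work on replacing random variables by small tables that are close to them in Kolmogorov distance [5, 6, 7]. With such tables one can estimate the probability that a *given* plan meets a deadline. A planner, however, has exponentially many plans available and wants to *find* a good one.

The main contribution of this paper is a polynomial-time approximation scheme for that problem. The next two paragraphs specify the input and the objective.

A *task tree* has $n$ leaves. Leaf $i$ has a nonnegative cost and a nonnegative random duration $X_i$, given as a table of rational numbers. The durations are independent. Every internal node is a *sequence* node, a *parallel* node or a *choice* node. A *plan* $\pi$ selects one child of every choice node before any duration is observed. Its cost is the total cost of the leaves that it uses. Its *makespan* $M_\pi$ is obtained by adding at sequence nodes and taking maxima at parallel nodes.

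We are also given a deadline $T>0$ and a budget. A plan is *feasible* if its cost is within the budget, and we assume that a feasible plan exists. We relax the deadline and the probability, but never the budget.

**Definition 1.** A feasible plan $\pi'$ is *$(\varepsilon,\xi)$-optimal* if every feasible plan $\pi$ satisfies
$$P\big(M_{\pi'}>(1+\varepsilon)T\big)\le(1+\varepsilon)\,P(M_\pi>T)+\xi .$$

We prove three results, in which running times omit a fixed polynomial in the input length.

- An $(\varepsilon,\xi)$-optimal plan can be found in time $2^{\mathrm{poly}(1/\varepsilon)}(n/\xi)^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ (Theorem 12).
- A feasible plan whose expected makespan is within a factor $1+\varepsilon$ of the minimum can be found in time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1/\varepsilon)}$ (Theorem 13).
- It is NP-hard to distinguish trees in which some plan almost surely meets $T$ from trees in which every plan almost surely misses a slightly later deadline. Unless P = NP, the expected makespan has no fully polynomial scheme (Theorem 14).

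The algorithm keeps, for each part of the tree, a few plans that score well on a fixed family of tests. There are about $\log n$ levels, so each level may lose only about $\varepsilon/\log n$. At that accuracy, a direct discretization of distributions or tests has superpolynomial size. Two observations bring the size down to a polynomial.

First, on all but $O(\log\log n)$ bands of time scales, two rare delays never matter together. Delays in these bands can be removed and paid for by a price, which is rounded coarsely and only once. Second, an occasional smoothing gives the tests a one-sided curvature bound that survives all sums and maxima. The remaining bands can then be described with $o(\log n)$ bits.

Section 2 reviews earlier work. Section 3 develops the algorithm and proves its guarantees. Section 4 proves the hardness results, and Section 5 discusses limitations and open questions.

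## 2 Related work

The closest work concerns the evaluation of a fixed task tree. Cohen, Shimony and Weiss [7] show that computing the deadline probability is NP-hard, and approximate it by repeatedly trimming supports. Cohen, Fried and Weiss [5] compute the best table of a prescribed size in Kolmogorov distance, and Cohen, Grinshpoun and Weiss [6] treat one-sided approximation. Evaluation is #P-hard in general PERT networks [12]; see [1, 20] for recent evaluation methods. A table with $m$ entries takes about $m\log n$ bits when durations are polynomially bounded. Enumerating the tables of all subplans therefore takes $n^{\Theta(m)}$ time, and $m$ must grow with $n$ to control the accumulated error.

Optimization has been studied mainly for a single sum or a single maximum. For sums, Li and Deshpande [14] and Li and Yuan [15] approximate the best deadline probability with a relaxed deadline, under quite general combinatorial constraints. De [8] avoids relaxing the capacity in stochastic knapsack for several classes of distributions. Chen et al. [4] and Segev and Singla [17] give approximation schemes for selecting variables with a large expected maximum. Stochastic load balancing [11, 13] involves a maximum of sums, but its assignment constraints make it incomparable with our problem.

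When choices occur only between single tasks, our problem is the stochastic version of the discrete time–cost tradeoff problem [9] on series-parallel networks. We know of no earlier approximation scheme for this case with arbitrary distributions, or for nested sums, maxima and choices.

Several of our tools are classical. We use heavy paths [18] and the representation of a chain of operations by a single map, as in parallel expression evaluation [2]. Charging exceptionally large outcomes linearly goes back to Kleinberg, Rabani and Tardos [13]. The square-root saving from interpolating functions of bounded curvature is the one behind Bronshtein's entropy bound [3].

We also use the van den Berg–Kesten–Reimer inequality [16, 19]. It says that, in a finite product probability space, the probability that two events are certified by disjoint sets of coordinates is at most the product of their probabilities.

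## 3 An algorithm for near-optimal plans

Until Theorem 12, durations are integers, and $N\ge n$ bounds the sum over all leaves of their largest durations. We fix positive integers $K$ and $1/\varepsilon$, and we treat the following class of objectives.

**Definition 2.** A *loss* is a Lipschitz function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ whose right derivative exists everywhere and satisfies $0\le g'(x)\le Kg'(y)$ whenever $x\le y$.

For $K=1$ these are the convex nondecreasing functions. A loss has $g'(y)\ge g(x)/(Kx)$ for $y\ge x>0$. Hence, for $\lambda\ge1$,
$$g(\lambda x)\ge\Big(1+\frac{\lambda-1}{K}\Big)g(x)\ge\frac{\lambda}{K}\,g(x).\tag{1}$$

Put $L=\ln N$. By increasing $N$, we assume that $L^{0.01}\ge CK/\varepsilon$ for a sufficiently large absolute constant $C$. All constants in $O(\cdot)$ are absolute. We use the parameters
$$\delta=L^{-1.1},\quad \sigma=L^{-1.2},\quad \eta=L^{-6},\quad \zeta=e^{-L^2/2},\quad \kappa=(1+\varepsilon)^3,$$
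$$D=\lceil5L\rceil,\quad H=\lceil L^{4.3}\rceil,\quad \Theta=(1+\delta)^{\lceil\log_2H\rceil+2}.$$
We also fix a power $\rho$ of $1+\varepsilon$ in $[L^{22},2L^{22}]$.

### Step 1: Splitting the tree into parts

Make the tree binary. Decompose it into heavy paths by continuing each path into a child with the most leaves. Write a heavy path as $v_0,\dots,v_m$, where $v_0$ is a leaf, and let $S_t$ be the subtree hanging from $v_t$. There are three kinds of *parts*, and $O(n^2)$ parts in total.

- A *subtree* is a leaf or is rooted at the top of a heavy path. Its value is its makespan.
- A *block* is given by an interval $I$ of a heavy path and one of the types sequence or parallel. It consists of those $S_t$, $t\in I$, for which $v_t$ has that type. Its value is the sum or the maximum, respectively, of their makespans.
- A *segment* is given by an interval $I$ and consists of both blocks on $I$. Choice nodes in $I$ select the heavy child. The segment transforms the value entering $I$ by a map $z\mapsto\max(z+A,B)$.

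We denote the value of a subtree or block by $M$, and associate with it the pair $(A,B)=(0,M)$. In all cases $A$ and $B$ are maxima of sums of durations.

The algorithm keeps a list of plans for every part. A leaf or an empty part has just one plan. Every other list is selected from the following *candidates*.

- A block is split into one of its subtrees $S_t$ and the two blocks on either side, each of the latter having at most half of its leaves. The candidates are all triples from the three lists.
- The candidates of a segment are all pairs from the lists of its two blocks. They also include all pairs from the lists of two segments that partition it.
- For a subtree, take $t=0$ or any $t$ for which $v_t$ is a choice node. The candidates are all pairs from the list of $v_0$ or $S_t$, respectively, and the list of the segment $(t,m]$.

The *subparts* of a block are its three pieces. The subparts of a subtree with $m\ge1$ are $v_0$, the $S_t$, and the blocks of its heavy path. Along a chain of subparts, the number of leaves halves between consecutive subtrees and in every step from a block to a block. So every such chain has at most $D$ steps. The *height* of a subtree or block is the length of the longest chain that starts from it.

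The first lemma shortens long heavy paths. Start from a value $Y_0$ and apply operations $z\mapsto z+Y_t$ or $z\mapsto\max(z,Y_t)$ for $t=1,\dots,m$, obtaining $Y$. Given a partition of the indices into intervals, let $\tilde Y$ be the result of performing, within each interval, all maxima before all additions.

**Lemma 3.** If the $Y_t$ are independent and have finite supports in $\{0\}\cup[1,N^2]$, then there is a partition into at most $H$ intervals such that, for all $x\geq 0$,
$$P\big(\tilde Y>(1+\delta)x\big)\le(1+\delta)P(Y>x)+N^{-9}.$$

*Proof.* Round the nonzero operands of the maxima up to powers of $1+\delta$. This increases $Y$ by a factor of at most $1+\delta$ and does not decrease $\tilde Y$. It now suffices to prove $P(\tilde Y>x)\le(1+\delta)P(Y>x)+N^{-9}$ for the rounded operands, which take $O(L/\delta)$ positive values $y$.

Represent such an operand $Y_t$ as the largest $y$ at which a coin succeeds, or as $0$ if no coin succeeds. The coins are independent, and coin $(t,y)$ succeeds with probability $P(Y_t=y\mid Y_t\le y)$, taken as $0$ when undefined. Let $\tau_y$ be the first $t$ at which coin $(t,y)$ succeeds, and let $A_t$ be the sum of the added operands with index at least $t$. Then
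$$Y=\max\Big(Y_0+A_1,\ \max_{y:\,\tau_y<\infty}(y+A_{\tau_y})\Big).$$
The same formula gives $\tilde Y$ if each $\tau_y$ is moved to the start of its interval.

Let $u_t(y)=P(\tau_y>t)$. Start a new interval whenever, for some $y$, the quantity $-\ln u_t(y)$ crosses one of the thresholds $N^{-10}(1+\delta)^k$, which run from $N^{-10}$ to just above $10L$. This gives $O(L^2/\delta^2)\le H$ intervals. If $t'$ is the last index in the interval of $t$, then $u_{t'}(y)\ge u_t(y)^{1+\delta}-N^{-10}$.

Condition on $Y_0$ and on the added operands. If $Y_0+A_1>x$, both outputs exceed $x$. Otherwise $\{Y\le x\}$ is an intersection of independent events $\{\tau_y>t_y\}$, and $\{\tilde Y\le x\}$ is the intersection of the events $\{\tau_y>t_y'\}$. If the former has probability $u$, the latter has probability at least $u^{1+\delta}-N^{-9}$. Finally, $1-u^{1+\delta}\le(1+\delta)(1-u)$. ∎

### Step 2: Passing a loss down the tree

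The losses in this step are used only in the analysis. For a depth $j\in\{0,\dots,D\}$, let $q_j=\sqrt L$ if $j$ is divisible by $\lceil L^{0.6}\rceil$, and let $q_j=L^2$ otherwise. Let $\Lambda_j$ be independent random variables with
$$P(\Lambda_j>y)=\exp(-\eta y^{q_j}),\qquad\text{and put}\qquad \ell_j=(L^2/\eta)^{1/q_j}.$$
Then $P(\Lambda_j\ge1)\ge1-\eta$, and
$$E[\Lambda_j;\Lambda_j>\ell_j]=\int_{L^2}^\infty(w/\eta)^{1/q_j}e^{-w}dw\le\zeta/L^2.$$

The *allowances* are defined by $\lambda_{D+1}=1$ and
$$\lambda_j=(1+10K\delta)(1+\delta)\,\Theta\,\ell_j\,\lambda_{j+1}.$$
Since $\ln\lambda_0=O(KL^{-0.1}\ln L)$, we have $\lambda_0\le1+\varepsilon/K$.

A *context* is a random map $\Phi(x)=\max(\theta x+A,B)$, where $\theta\in[1,\Theta]$ is constant and $A,B$ are bounded and nonnegative. We write
$$g^\Phi(x)=Eg(\Phi(x))-Eg(\Phi(0)).$$

**Definition 4.** Given a loss $g_j$ and a number $c_j$, put $\bar g_j(x)=Eg_j(\Lambda_jx)$. A function is *derived at depth $j$* if it equals $\bar g_j^\Phi$ for a context $\Phi$ with $E\bar g_j(\Phi(0))\le c_j$. A *history* is a sequence $(g_0,c_0),\dots,(g_k,c_k)$, with $k\le D$, such that:

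- $g_0$ is a 1-Lipschitz loss, and $g_{j+1}$ is derived at depth $j$;
- $N^{-3}\le c_j\le20N$, and $\eta c_j\le c_{j+1}\le c_j$.

The function $\bar g_j$ is itself derived at depth $j$, using the identity context.

**Lemma 5.** In any history, a function $h$ derived at depth $k$ is a 2-Lipschitz loss, and the following hold.

(a) $(1-\eta)g_k(x)\le\bar g_k(x)\le g_k(\ell_kx)+\zeta x$.

(b) $xh'(x)\le L^4(h(x)+c_k)+2\zeta x$. Also, $\bar g_k(x+y)\le(1+\eta)\bar g_k(x)+2\zeta y$ for $0\le y\le x/\sqrt\rho$.

(c) For $j\le k$ and $x\le N^2$,
$$\tfrac12\bar g_j(x)-L^2c_j\le h(x)\le\bar g_j(\rho x)+L^2c_j.$$

(d) For some $\alpha$ with $c_k\le\alpha\le c_k\exp(O(L^{0.6}\ln L))$, the function $x^{\sqrt L+1}h'(x)/(h(x)+\alpha)$ is nondecreasing.

*Proof.* The inequality in Definition 2 is preserved by composition with a convex nondecreasing map and by averaging. The Lipschitz constant is at most $\prod_j\Theta E\Lambda_j\le2$. Part (a) follows from the two estimates on $\Lambda_k$.

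For (b), write
$$\bar g_k(x)=\int_0^\infty e^{-w}g_k'(t)\,dt,\qquad w=\eta(t/x)^{q_k}.\tag{2}$$
Then $x\bar g_k'(x)=q_k\int we^{-w}g_k'(t)\,dt$. The range $w\le L^2$ contributes at most $L^4\bar g_k(x)$. The rest contributes at most $2xE[\Lambda_k;\Lambda_k>\ell_k]\le\zeta x$. Integrating this differential inequality gives the second claim. The first claim follows from the chain rule, because every context has $x\Phi'(x)\le\Phi(x)$.

Now compose the contexts and multipliers between depths $j$ and $k$, taking them to be independent. This gives
$$h(x)+\alpha_j=E\bar g_j(\Phi(x)),\qquad\Phi(x)=\max(\Lambda x+A,B),\tag{3}$$
where $\Lambda$ is the product of the slopes and multipliers. The constant $\alpha_j=E\bar g_j(\Phi(0))$ is the sum of the constants subtracted along the way, so $\alpha_j\le(k-j+1)c_j$. Moreover, $P(\Lambda\ge1)\ge\frac12$. Since $\Lambda>2$ requires $\Lambda_l>\ell_l$ for some $l$, we also have $E[\Lambda;\Lambda>2]\le\zeta$.

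The lower bound in (c) follows from $\Phi(x)\ge\Lambda x$. For the upper bound, use $\Phi(x)\le\Lambda x+\Phi(0)$. The event $\Lambda>2$ contributes at most $2\zeta x$ to $h(x)$. On its complement, either $\Phi(x)\le\rho x$, or $\Phi(0)\ge2\sqrt\rho\,x$. In the second case, (b) gives $\bar g_j(\Phi(x))\le2\bar g_j(\Phi(0))+4\zeta x$. Taking expectations proves (c).

For (d), let $j\le k$ be the last depth with $q_j=q:=\sqrt L$, and put $\alpha=\alpha_j+c_k$. Since $c_j\le\eta^{-(k-j)}c_k$, this number has the stated size. Substitute $u=x^{-q}$. The function $u\mapsto\Phi(x)^{-q}$ is concave: it is the minimum of a constant and a function with the nonincreasing derivative $\Lambda(\Lambda+Au^{1/q})^{-q-1}$.

By (2) and (3), $h+\alpha$ is therefore a nonnegative mixture of log-convex functions of $u$. Hence it is log-convex in $u$. The derivative of its logarithm with respect to $u$ is $-x^{q+1}h'(x)/(q(h(x)+\alpha))$. Since $u$ decreases as $x$ increases, (d) follows. ∎

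### Step 3: Selling rare outcomes

*Band* $i$ is the interval $[\rho^i,\rho^{i+1})$. Each band is a union of *classes* $[(1+\varepsilon)^k,(1+\varepsilon)^{k+1})$. Unless stated otherwise, we consider only the $O(L/\ln L)$ bands that meet $[1,N]$.

At depth $j$ of a history, write $\bar g=\bar g_j$, $c=c_j$ and $\gamma_i=\ln(\bar g(\rho^i)/c)$. Call band $i$ *quiet* if
$$\gamma_{i-1}\ge2\ln\rho\quad\text{and}\quad\gamma_{i+3}\le\tfrac32\gamma_{i-1}.$$
A quiet band satisfies
$$\bar g(\rho^{i-1})\ge\rho^2c\qquad\text{and}\qquad\bar g(\rho^{i+3})\Big(\frac{c}{\bar g(\rho^{i-1})}\Big)^2\le\frac c\rho.\tag{4}$$

A history determines *price functions* $p_0=0,p_1,p_2,\dots$ as follows. To obtain $p_{j+1}$ from $p_j$, we *sell* every quiet band that has not yet been sold. On each class of such a band, the price becomes the value of $\bar g$ at the upper end of the class, rounded up to a power of $1+\varepsilon/K$. Other prices do not change. By (1), a newly sold $x$ satisfies
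$$\bar g(x)\le p_{j+1}(x)\le\bar g(\kappa x)/(1+\varepsilon/K).\tag{5}$$

For a price function $p$, let $X_i^p$ equal $0$ if $p(X_i)>0$, and $X_i$ otherwise. Let $M^p_\pi$ be the value of a plan computed from these durations. The *charge* of the plan is
$$\Pi_p(\pi)=\sum_{i\text{ used by }\pi}\big(N^{-3}+Ep(X_i)\big).$$

**Lemma 6.** Put $p=p_j$ and $p'=p_{j+1}$, and fix any plan of a subtree or block.

(a) If $1\le\lambda\le1+\varepsilon/K$ and $V:=E\bar g(\kappa\lambda M^p)+\lambda\Pi_p\le c$, then $E\bar g(\kappa\lambda M^{p'})+\lambda\Pi_{p'}\le V+\eta c$.

(b) If $V:=E\bar g(M^{p'})+\Pi_{p'}\le c$, then $E\bar g(M^p)+\Pi_p\le V+2\eta c$.

*Proof.* Call a leaf *exceptional* if its duration lies in a newly sold band.

(a) By Markov's inequality and (4), an exceptional leaf exists with probability at most $\rho^{-2}$. Given that there is none, the variables $X_i^p$ are independent and stochastically dominate the $X_i^{p'}$. If $i$ is the only exceptional leaf, then $\bar g(\kappa\lambda M^p)\ge\lambda p'(X_i)$ by (5). These events are disjoint, so
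$$E\bar g(\kappa\lambda M^p)\ge(1-\rho^{-2})\big(E\bar g(\kappa\lambda M^{p'})+\lambda(\Pi_{p'}-\Pi_p)\big).$$
This proves (a).

(b) Call $M^{p'}$ and the durations of the exceptional leaves the *terms*. Their sum is at least $M^p$. By (5), the expected sum of $\bar g$ over the terms is at most $V-\Pi_p\le c$.

In particular, the expected number of exceptional leaves is at most $\rho^{-2}$. The event that there are more than $L$ of them has probability at most $\rho^{-2L}$, so it contributes at most $2N\rho^{-2L}$. Suppose that there are at most $L$.

If the second-largest term is at most $1/\rho$ times the largest, Lemma 5(b) bounds $\bar g(M^p)$ by $1+\eta$ times $\bar g$ of the largest term, plus $2\zeta N$. The same bound holds if there is only one term.

Otherwise, one of the two largest terms lies in a quiet band $i$. Both terms are then at least $t=\rho^{i-1}$, and $M^p\le\rho^{i+3}$. The probability that two terms are at least $t$ is at most $2(c/\bar g(t))^2$. Indeed, distinct leaves are independent, and conditioning a leaf to be exceptional sets it to zero in $M^{p'}$. By (4), this case contributes at most $2c/\rho$ for each band. Adding the contributions proves (b). ∎

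Although prices are set at different depths, they are almost monotone.

**Lemma 7.** All price functions of all histories belong to a family $\mathcal P$ that can be enumerated in time $N^{O(\varepsilon^{-1}\log(2K))}$.

*Proof.* Suppose that band $i$ is sold at depth $j$ and that band $i'\ge i+2$ is sold at depth $k$. Prices in the first band are at most $2\bar g_j(\rho^{i+1})$, and prices in the second are at least $\bar g_k(\rho^{i'})$. By Lemma 5(c) and (4):

- if $j\le k$, then $\bar g_k(\rho^{i'})\ge\frac12\bar g_j(\rho^{i+1})-L^2c_j\ge\frac14\bar g_j(\rho^{i+1})$;
- if $k<j$, then $\bar g_j(\rho^{i+1})\le\bar g_k(\rho^{i+2})+L^2c_k\le2\bar g_k(\rho^{i'})$.

Thus every price in band $i$ is at most eight times every price in band $i'$. Within a band, prices are nondecreasing.

All positive prices lie in $[N^{-3},N^2]$. List their logarithms to base $1+\varepsilon/K$ for the even bands, adding $i\lceil\log_{1+\varepsilon/K}8\rceil$ to the entries of band $i$. The result is a nondecreasing sequence of $O(L/\varepsilon)$ integers in a range of length $O(KL/\varepsilon)$. There are $\exp(O(\varepsilon^{-1}L\log(2K)))$ such sequences. The same holds for the odd bands, and there are $2^{O(L)}$ choices of the set of sold bands. ∎

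### Step 4: Describing a loss with $O(L)$ bits

We stay at depth $j$ and now write $p=p_{j+1}$. Band $i\geq 1$ is *dead* if bands $i-1$ and $i$ are both quiet. The other bands are *live*. Let $\mathcal A$ be the union of the live bands and their neighbours, including neighbours outside $[1,N]$. Let $\bar c$ be the power of two in $[\eta c,2\eta c)$.

**Lemma 8.** For every $h$ derived at depth $j$, there are nonnegative functions $\hat h$ and $h^*$, each specified by $O(L)$ bits, with the following properties.

(a) $\hat h(x)\le h((1+\sigma)x)+\bar c$ for all $x$, and $\hat h\ge h$ on $\mathcal A$.

(b) $h^*\ge h$ on $\{0,\dots,N\}$. If $Y$ is a maximum of sums of the $X_i^p$, each sum involving distinct leaves, and $E\bar g(Y)\le c$, then
$$E[h^*(Y);\,Y\text{ lies in a dead band}]\le\eta c,\qquad Eh^*(Y)\le Eh((1+\sigma)Y)+3\eta c.$$

*Proof.* We first show that $h$ reaches $\eta c$ on only $O(\ln L)$ bands of $\mathcal A$. Every band of $\mathcal A$ is within distance two of band $0$ or of a band that is not quiet.

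A non-quiet band with $\gamma_{i-1}\ge2\ln\rho$ has $\gamma_{i+3}>\frac32\gamma_{i-1}$. Since $\gamma_{i+3}=O(L)$, there are $O(\ln L)$ such bands. Among the remaining non-quiet bands, let $i$ be the last. Lemma 5(c) gives $h(\rho^{i-2})\le2\rho^2c$, and then (1) gives $h(\rho^{i-5})<\eta c$. So these bands account for only $O(1)$ further bands.

Consider the portion of one of the $O(\ln L)$ bands on which $h\ge\eta c$. Draw the graph of $h$ in logarithmic coordinates. Its slope $s=xh'(x)/h(x)$ lies in $[1/K,L^{11}]$, by (1) and Lemma 5(b). By Lemma 5(d), $\ln s$ is a nondecreasing function plus
$$-\sqrt L\ln x+\ln\big(1+\alpha/h(x)\big).$$
The negative variation of $\ln s$ on this portion is therefore $O(L^{0.6}\ln L)$. Since the range of $\ln s$ has length $O(\ln L)$, its total variation has the same order.

Put $\sigma'=\sigma/(20K)$. Cut the portion into $O(KL^{0.9}\ln L)$ intervals of logarithmic length at most $L^{-0.9}$, inside each of which $\ln s$ oscillates by at most $\sigma'L^{0.9}$. On each interval, the chord and the graph have the same endpoints. At equal heights they differ horizontally by at most $L^{-0.9}(e^{\sigma'L^{0.9}}-1)\le2\sigma'$.

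Round the endpoints of all chords, in all these bands, to multiples of $\sigma'$. Let $\Gamma$ be the union of the resulting chords. It is specified by $O(KL^{0.9}\ln^3L)=O(L)$ bits. Each point of $\Gamma$ is within $3\sigma'$ horizontally and $\sigma'$ vertically of the relevant part of the graph, and conversely. Define
$$\hat h(x)=\bar c+\sup\{e^{v+\sigma'}:(u,v)\in\Gamma,\ u\le\ln x+3\sigma'\},$$
where an empty supremum is zero. Then $\hat h\ge h$ on $\mathcal A$. Also, by (1),
$$\hat h(x)-\bar c\le e^{2\sigma'}h(e^{6\sigma'}x)\le h((1+\sigma)x).$$
This proves (a).

Let $h^*(0)=0$, and let $h^*=\hat h$ on live bands. On a dead band $i$, let $h^*$ be the least power of two that is at least $h(\rho^{i+1})+c$. This takes $O(\ln L)$ bits per band, and $O(L)$ bits in total. By Lemma 5(c) and (4), this power of two is at most $4\bar g(\rho^{i+2})$.

If $Y$ lies in a dead band $i$, then all summands of a maximizing sum are below $\rho^{i-1}$, because bands $i-1$ and $i$ have been sold. That sum splits into two disjoint sums, each at least $\rho^{i-1}$. By the van den Berg–Kesten–Reimer inequality, this has probability at most
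$$P(Y\ge\rho^{i-1})^2\le\big(c/\bar g(\rho^{i-1})\big)^2.$$
By (4), each dead band contributes at most $4c/\rho$ to $Eh^*(Y)$. Together with (a), this proves (b). ∎

### Step 5: Pruning the candidates

A *test* is a function $G(a,b)$ on $\{0,\dots,N\}^2$ of the form constructed in the next proof. It is specified by $O(L)$ bits. Let $\mathcal G$ be the family of all $N^{O(1)}$ functions with such specifications.

For $G\in\mathcal G$ and $p\in\mathcal P$, the *score* of a candidate $\pi$ is $EG(A,B)+\Pi_p(\pi)$. Here $(A,B)$ is the pair of $\pi$, computed from the durations $X_i^p$. Divide $[0,N^2]$ into intervals of length $N^{-5}$. *Pruning* keeps, for every $G$, every $p$ and every such interval, a cheapest candidate whose score lies in that interval. Scores need only be computed to accuracy $N^{-6}$, which the error terms below absorb.

Return to depth $j$ of a history, with $p=p_{j+1}$. Let $Z$ be a bounded nonnegative random variable and let $\Psi$ be a context. Assume that they are independent of each other and of the part under consideration. For a plan of that part, put
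$$V_\lambda(\pi)=E\bar g\big(\Psi(\max(Z+\lambda A,\lambda B))\big)+\Pi_p(\pi).$$

**Lemma 9.** If a candidate $\pi$ has $V_{1+\delta}(\pi)\le c$, then pruning keeps a plan $\pi'$ of no greater cost such that
$$V_1(\pi')\le V_{1+\delta}(\pi)+O(K^2\eta)c.$$

*Proof.* Let $h=\bar g^\Psi$, and let $h_1=\bar g^\Phi$, where $\Phi(x)=\Psi(Z+x)$. Both are derived at depth $j$. We have
$$E\bar g\big(\Psi(\max(Z+a,b))\big)=E\bar g(\Psi(Z))+h_1(a)+J(a,b),$$
where $J(a,b)=E\big(h(b)-h(Z+a)\big)_+$. For the pair $(A,B)$ of $\pi$, the hypothesis implies that $E\bar g(A)$, $E\bar g(B)$, $Eh(Z)$ and $Eh((1+\delta)B)$ are all at most $c$.

We will construct a function $\hat J$, specified by $O(L)$ bits, such that
$$\hat J\ge J\ \text{ on }\{0,\dots,N\}^2,\qquad E\hat J(A,B)\le EJ\big((1+\sigma)A,(1+\delta)B\big)+O(K^2\eta)c.\tag{6}$$
Take $G(a,b)=h_1^*(a)+\hat J(a,b)$. The score of every candidate is at least its value of $V_1-E\bar g(\Psi(Z))$. By Lemma 8(b), (6) and $\sigma\le\delta$, the score of $\pi$ is at most
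$$V_{1+\delta}(\pi)-E\bar g(\Psi(Z))+O(K^2\eta)c.$$
The plan kept in the score interval of $\pi$ then satisfies the lemma. It remains to construct $\hat J$.

*Easy cases.* If $h(N)\le\eta c$, take $\hat J=\bar c$. Otherwise choose a power of two $y_0$ with $h(y_0)\le\eta c<h(2y_0)$. Put $\hat J(a,b)=\bar c$ if $b\le y_0$ or $b\le a$. Among the other pairs, put $\hat J(a,b)=h^*(b)$ if $b$ lies in a dead band. In these cases $\hat J\ge J$, and their contribution to $E\hat J(A,B)$ is at most $3\eta c$.

From now on, $b$ lies in a live band and $b>\max(a,y_0)$.

*Describing $Z$.* Let $F$ be the distribution function of $Z$. By Markov's inequality and (1), $P(Z>\rho^2y_0)\le1/\rho$. Cap $Z$ at $\rho^2y_0$, round it down to a multiple of $y_0/\rho$, and let $F_0$ be the resulting distribution function. Then
$$F(y)\le F_0(y)\le F(y+y_0/\rho)+1/\rho.$$

Cut the range of this variable, at multiples of $y_0/\rho$, into $O(L^{0.9}\ln L)$ cells with two properties:

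- a cell starting at $z$ has length at most $L^{-0.9}z+y_0/\rho$;
- $F_0+\rho^{-1/2}$ grows by a factor of at most $1+L^{-0.9}$ within a cell.

On each cell, let $\hat F$ be the average of $F_0$, rounded down to a multiple of $1/\rho$. Put $\hat F=1$ beyond the last cell. This distribution function is specified by $O(L)$ bits.

Write $\varphi=F_0(b-a)+\rho^{-1/2}$. Then $\hat F(b-a)+\rho^{-1/2}$ is within a factor of two of $\varphi$. Averaging preserves the integral over each complete cell. Hence, for $y\le b-a$,
$$\Big|\int_0^y(\hat F-F)\Big|\le L^{-1.8}b\varphi+4b/\rho\le2L^{-1.8}b\varphi.\tag{7}$$

*A first estimate.* Put
$$J_0(a,b)=\int_{[0,b-a]}\big(\hat h(b)-\hat h(a+z)\big)\,d\hat F(z),\qquad\mu=\sup_{t\le(1+\sigma)b}h'(t).$$
Every $t\le b$ either belongs to $\mathcal A$ or is less than $b/\rho$. Lemma 8(a) therefore gives $|\hat h(t)-h(t)|\le\sigma b\mu+\bar c$. Replacing $\hat h$ by $h$ changes $J_0$ by at most $4\sigma b\mu\varphi+2\bar c$. The result differs from $J(a,b)$ by
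$$\int_0^{b-a}h'(a+z)\big(\hat F(z)-F(z)\big)\,dz.$$

The range $a+z<b/\rho$ contributes at most $b\mu/\rho\le\sigma b\mu\varphi$. By Lemma 5(d), $x^{\sqrt L+1}h'(x)$ is nondecreasing. So the total variation of $h'$ on $[b/\rho,b]$, plus the two boundary values, is $O(\mu\sqrt L\ln\rho)\le L^{0.6}\mu$. Integration by parts and (7) bound the rest of the integral by $2\sigma b\mu\varphi$. Thus
$$|J_0(a,b)-J(a,b)|\le7\sigma b\mu\varphi+2\bar c.\tag{8}$$

*An upper estimate.* Let $\Delta=\hat h((1+2\sigma)b)-\hat h(b)+\bar c$, and let $\mu^+=\sup_{t\le(1+4\sigma)b}h'(t)$. Lemma 8(a) and Definition 2 give
$$\sigma b\mu/K\le\Delta\le4\sigma b\mu^++2\bar c.$$
Define
$$\hat J(a,b)=J_0(a,b)+14K\Delta\big(\hat F(b-a)+\rho^{-1/2}\big)+2\bar c.$$
By (8),
$$J(a,b)\le\hat J(a,b)\le J(a,b)+O(K)\big(\sigma b\mu^+\varphi+\eta c\big).$$

Put $\psi=P(Z\le b-a+\sigma b)$, so that $\varphi\le\psi+2\rho^{-1/2}$. Replace $(a,b)$ by $((1+\sigma)a,(1+\delta)b)$ in the integrand defining $J$. On the event of probability $\psi$, the integrand increases by at least
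$$(\delta-4\sigma)b\mu^+/K-2\sigma b\mu^+\ge\delta b\mu^+/(2K).$$
Off that event it was zero. Since $\delta/\sigma=L^{0.1}$ is much larger than $K^2$, this increase covers the term $O(K)\sigma b\mu^+\psi$. Also, $\sigma b\mu^+\le Kh((1+\delta)b)$. Therefore
$$\hat J(a,b)\le J\big((1+\sigma)a,(1+\delta)b\big)+O(K^2\rho^{-1/2})\,h((1+\delta)b)+O(K\eta)c.$$
Taking expectations proves (6). ∎

### Step 6: The overall algorithm

The algorithm does not compute histories. It tries every test and every price function that a history could require.

> **Algorithm 1: PlanList**
>
> 1. Enumerate the tests $\mathcal G$ and the price functions $\mathcal P$.
> 2. Process the parts bottom-up. Give each leaf and each empty part its single plan. For every other part, form the candidates of Step 1 and prune them as in Step 5.
> 3. Return the list of the whole tree.

**Proposition 10.** Consider a history ending at depth $j$, and a nonempty subtree or block of height at most $D-j$. If a plan $\pi$ of this part satisfies
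$$Eg_j(\kappa\lambda_jM_\pi^{p_j})+\lambda_j\Pi_{p_j}(\pi)\le c_j,$$
then the list of the part contains a plan $\pi'$ of no greater cost such that
$$Eg_j(M_{\pi'}^{p_j})+\Pi_{p_j}(\pi')\le c_j.$$

*Proof.* We use induction on the height. The claim is immediate for a leaf. Otherwise write $\bar g=\bar g_j$, $c=c_j$, $p=p_{j+1}$ and $\lambda=(1+\delta)\Theta\lambda_{j+1}$.

By (1), removing the factor $1+10K\delta$ from $\lambda_j$ lowers the left side of the hypothesis to at most $(1-9\delta)c$. Lemmas 5(a) and 6(a) then give
$$E\bar g(\kappa\lambda M^p_\pi)+\lambda\Pi_p(\pi)\le(1-8\delta)c.\tag{9}$$

*Assembling the subparts.* The *ideal version* of a subpart has value $\kappa\lambda_{j+1}M^p$ and charge $\lambda_{j+1}\Pi_p$, both computed under $\pi$. If our part is a block, assemble it from the ideal versions of its three pieces.

If our part is a subtree, let $v_t$ be the highest choice node on its heavy path at which $\pi$ selects $S_t$. Take $t=0$ if there is none. Apply Lemma 3 to the operations above $v_t$, with the ideal values as operands. The regrouped expression consists of the starting subtree followed by at most $H$ intervals. In each interval, a parallel block is applied and then a sequence block. Assemble the ideal versions of these subparts in this order.

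In both cases, multiply all values by $\Theta$. Let $V$ be the expected value of $\bar g$ at the output, plus the total charge. The output is $O(N)$, so (9) and Lemma 3 give
$$V\le(1+\delta)(1-8\delta)c+N^{-7}\le(1-6\delta)c.$$
We now modify the assembly in $O(H)$ operations. Each increases $V$ by at most $O(K^2\eta)c$. Since $HK^2\eta=o(\delta)$, we have $V\le(1-5\delta)c$ throughout.

*Replacing ideal versions.* Take the nonempty subparts one at a time. As a function of the value of one subpart, the output is a context $\Phi$ with slope $\Theta$. This context is independent of the subpart, and $E\bar g(\Phi(0))\le V\le c$. Extend the history by
$$g_{j+1}=\bar g^\Phi,\qquad c_{j+1}=Eg_{j+1}(\kappa\lambda_{j+1}M^p)+\lambda_{j+1}\Pi_p+\eta c,$$
where $M^p$ and $\Pi_p$ refer to this subpart under $\pi$. We have $\max(N^{-3},\eta c)\le c_{j+1}\le V+\eta c\le c$, so the extension is a history.

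By induction, the list of the subpart contains a plan of no greater cost that can replace the ideal version. We give it its actual value $M^p$, still multiplied by $\Theta$, and its actual charge $\Pi_p$. This increases $V$ by at most $\eta c$.

*Merging.* For a block, we now have a candidate whose value is multiplied by $\Theta$.

For a subtree, the two block plans in each interval form a candidate of that segment. Restoring the original order of its operations cannot increase the output. Lemma 9 replaces this candidate by a listed plan and lowers its scale factor from $\Theta$ to $\Theta/(1+\delta)$.

In general, suppose that a candidate has scale factor $(1+\delta)\theta$ with $\theta\ge1$. To apply Lemma 9, let $Z$ be the value entering the segment divided by $\theta$. Let $\Psi(x)$ be the final output when the segment returns $\theta x$. These depend on disjoint sets of leaves, as the lemma requires.

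Merge adjacent segments in pairs and prune in this way, for $\lceil\log_2H\rceil$ rounds. Each round lowers all scale factors by $1+\delta$; for an unpaired segment we simply lower the factor. One listed segment remains. Together with the starting subtree, it forms a candidate of the whole subtree.

In both cases we can now lower all scale factors to $1+\delta$. Apply Lemma 9 once more, with $Z=0$ and $\Psi$ the identity. We obtain a listed plan $\pi'$ of no greater cost with
$$E\bar g(M_{\pi'}^p)+\Pi_p(\pi')\le(1-5\delta)c.$$
Lemma 6(b) restores the prices $p_j$ at an additional cost of $2\eta c$. Finally, $g_j\le\bar g/(1-\eta)$ by Lemma 5(a), and the claim follows. ∎

**Theorem 11.** Suppose that durations are integers and that $N\ge n$ bounds the sum of their maxima. In time
$$2^{\mathrm{poly}(K/\varepsilon)}N^{O(\varepsilon^{-1}\log(2K))}$$
times a polynomial in the input length, one can compute a list of plans with the following property. For every plan $\pi$ and every 1-Lipschitz loss $g$, the list contains a plan $\pi'$ of no greater cost such that
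$$Eg(M_{\pi'})\le Eg\big((1+\varepsilon)M_\pi\big)+1/N.$$

*Proof.* Apply Proposition 10 to the whole tree, with $g_0=g$ and
$$c_0=Eg(\kappa\lambda_0M_\pi)+\lambda_0\Pi_{p_0}(\pi)\in[N^{-3},20N].$$
We have $\kappa\lambda_0\le(1+\varepsilon)^4$ and $\lambda_0\Pi_{p_0}(\pi)\le2N^{-2}$. Dividing $\varepsilon$ by a constant gives the stated guarantee.

Each list has at most $O(N^7|\mathcal G||\mathcal P|)$ entries. The number of candidates of a part is polynomial in this bound. The joint distribution of $(A,B)$ for a candidate is computed exactly by dynamic programming over $\{0,\dots,N\}^2$, and tests can be evaluated to the required accuracy in polynomial time. Lemma 7 gives the running time. Our initial increase of $N$ accounts for the factor $2^{\mathrm{poly}(K/\varepsilon)}$. ∎

We now return to arbitrary rational durations. In the next two proofs we assume that $n\ge2$ and that $\varepsilon$ is below a small absolute constant. We divide $\varepsilon$ by a constant at the end.

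**Theorem 12.** For every task tree and all $\varepsilon,\xi\in(0,1)$, an $(\varepsilon,\xi)$-optimal plan can be found deterministically in time $2^{\mathrm{poly}(1/\varepsilon)}(n/\xi)^{O(\varepsilon^{-1}\log(2/\varepsilon))}$ times a polynomial in the input length.

*Proof.* Cap every duration at $2T$ and round it up to a multiple of $u=\varepsilon T/n$. Let $Y_\pi$ be the resulting makespan. Then $Y_\pi\le M_\pi+\varepsilon T$. Moreover, for $t<2T$, the event $M_\pi>t$ implies $Y_\pi>t$.

Put $t_0=(1+\varepsilon)T$ and $t_1=(1+\varepsilon)t_0$, and define
$$g(x)=\min\Big(1,\frac{(x-t_1)_+}{\varepsilon T}\Big)+\frac{\varepsilon^2(x-t_1)_+}{T}.$$
When time is measured in units of $u$, this is a 1-Lipschitz loss with $K=1+\varepsilon^{-3}$. Apply Theorem 11 with $N\ge\max(3n^2/\varepsilon,1/\xi)$. Return a feasible listed plan $\pi'$ that minimizes $Eg(Y_{\pi'})$.

Let $\pi$ be feasible, and put $\nu=P(M_\pi>T)$. If $\nu\ge1-\varepsilon$, every feasible plan has the required guarantee. Assume that $\nu<1-\varepsilon$.

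We have $P(Y_\pi>t_0)\le\nu$, and every rounded duration is at most $3T$. A path longer than $t_0+3T+s$ splits into disjoint pieces longer than $t_0$ and $s$. The van den Berg–Kesten–Reimer inequality gives
$$P(Y_\pi>t_0+3T+s)\le\nu\,P(Y_\pi>s).$$
Integrating over $s\ge0$ yields $EY_\pi\le5T/\varepsilon$, and then
$$E(Y_\pi-t_0)_+\le\nu(3T+EY_\pi)\le8T\nu/\varepsilon.$$
Hence $Eg((1+\varepsilon)Y_\pi)\le(1+9\varepsilon)\nu$. Since $g(x)\ge1$ for $x\ge(1+4\varepsilon)T$,
$$P\big(M_{\pi'}>(1+4\varepsilon)T\big)\le Eg(Y_{\pi'})\le(1+9\varepsilon)\nu+\xi.$$
∎

**Theorem 13.** For every task tree and $\varepsilon\in(0,1)$, a feasible plan with expected makespan at most $1+\varepsilon$ times the minimum can be found deterministically in time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1/\varepsilon)}$ times a polynomial in the input length.

*Proof.* Let $\mathrm{OPT}$ be the minimum. A plan with zero makespan, if one is feasible, can be found directly. Otherwise we try polynomially many powers of two $W$, one of which lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. Put $U=W/\varepsilon$, and define
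$$X_i^-=X_i\mathbf 1_{X_i\le U},\qquad e_i=E[X_i;X_i>U],\qquad S(\pi)=EM_\pi^-+\sum_{i\text{ used by }\pi}e_i,$$
where $M^-$ is computed from the $X_i^-$.

Every plan has $EM_\pi\le S(\pi)$. As in Lemma 6(a), separate the event that no duration exceeds $U$ from the events that exactly one does. This shows that $EM_\pi\ge(1-\varepsilon)S(\pi)$ whenever $EM_\pi\le W$.

Replace $X_i$ by $X_i^-+U\beta_i$, where the $\beta_i$ are independent Bernoulli variables with means $\min(1,e_i/U)$. Let $M'$ be the new makespan. Every plan has $EM'_\pi\le S(\pi)$. If $EM'_\pi\le3W$, then some used $\beta_i$ equals one with probability at most $3\varepsilon$. The same separation gives $EM'_\pi\ge(1-3\varepsilon)S(\pi)$.

Round the new durations up to multiples of $\varepsilon W/n$, which adds at most $\varepsilon W$ to each makespan. Apply Theorem 11 with $g(x)=x$, $K=1$ and $N=O(n^2/\varepsilon^2)$. Any listed plan with rounded expectation $z\le3W$ has $EM_\pi\le z/(1-3\varepsilon)$. For the correct $W$, some feasible listed plan has $z\le(1+O(\varepsilon))\mathrm{OPT}\le3W$. Among all guesses and all feasible listed plans with $z\le3W$, return one with the smallest $z$. ∎

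## 4 Hardness

We show that the relaxation of the deadline is needed, and that neither scheme can be made fully polynomial.

**Theorem 14.** For every fixed $\alpha>0$, it is NP-hard to distinguish between the following cases, even for task trees of depth three without costs:

- some plan has $P(M_\pi>T)\le1/n$;
- every plan has $P(M_\pi>(1+n^{-\alpha})T)\ge1-1/n$.

Unless P = NP, the minimum expected makespan has no fully polynomial-time approximation scheme, even for trees of depth two without costs.

*Proof.* We reduce from Max-Cut [10]. Consider a graph with $v$ vertices and $k/2$ edges, and a target cut size $z\le k/2$. Put
$$\beta=\frac1{4vk},\qquad b_t=1-2\beta(k+1-t)\quad(1\le t\le k).$$
Define $x_1=0$ and $x_{t+1}=x_t+b_t^{-v}$. Since $b_t^v\ge\frac12$, we have $x_{k+1}\le2k$.

The tree is a parallel composition of one choice node per vertex. Vertex $i$ chooses a sign $s_i\in\{-1,1\}$. The chosen task has support in $\{x_1,\dots,x_{k+1}\}$ and distribution function
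$$F_i(x_t)=b_t(1+\beta a_{i,t})\quad(t\le k),\qquad F_i(x_{k+1})=1.$$
If edge number $e$ joins $i<j$, set
$$a_{i,2e-1}=s_i,\qquad a_{j,2e-1}=-s_j,\qquad a_{i,2e}=-s_i,\qquad a_{j,2e}=s_j.$$
All other coefficients are zero. The gaps $b_{t+1}-b_t=1-b_k=2\beta$ ensure that each $F_i$ is a distribution function. Then
$$\begin{aligned}EM&=\sum_{t=1}^k b_t^{-v}\Big(1-\prod_iF_i(x_t)\Big)\\&=x_{k+1}-\sum_{\{i,j\}\text{ an edge}}(2-2\beta^2s_is_j)\\&=x_{k+1}-k+\beta^2k-4\beta^2\,\mathrm{cut}(s).\end{aligned}$$

Let $E_0$ be this expression at cut size $z$. Since $x_{k+1}-k\ge2\beta k$, we have $0<E_0\le2k$. If a cut of size at least $z$ exists, some plan has $EM\le E_0$. Otherwise every plan has $EM\ge E_0+4\beta^2$. The relative gap is inverse polynomial, which proves the second statement.

For the first statement, put $r$ copies of the tree in sequence, each with its own choices. Then $n=2vr$. Set $T=r(E_0+\beta^2)$, and choose $r$ polynomially large so that
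$$n^{-\alpha}\le\beta^2/(2k)\qquad\text{and}\qquad\exp\big(-r\beta^4/(2k^2)\big)\le1/n.$$
Then $(1+n^{-\alpha})T\le r(E_0+3\beta^2)$. The makespans of the copies are independent and lie in $[0,2k]$. Hoeffding's inequality gives the two cases. ∎

## 5 Discussion and future work

For task trees with independent durations, selecting a plan admits a polynomial-time approximation scheme at any depth. The deadline must be relaxed for this to be possible, unless P = NP. The result is a complexity guarantee: we have not optimized the constants, the algorithm as stated is impractical, and we report no experiments.

Several questions remain. We do not know whether the exponent of $n$ can be made independent of $\varepsilon$. We also do not know whether the additive term $\xi$ can be removed, which would cover exponentially small probabilities of missing the deadline. Our plans make all their choices in advance, so policies that react to observed durations need other methods. Finally, the proof uses the fact that each part passes a single number to the rest of the tree. Extending it to precedence networks of bounded treewidth would require a counterpart of Lemma 9 for several interacting completion times.

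## References

[1] E. Ando. The complexity of computing path length distributions with edges i.i.d. random via local uniformity. arXiv:2607.10195, 2026.

[2] R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21, 1974.

[3] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

[4] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu. Combinatorial multi-armed bandit with general reward functions. In *NIPS*, 2016.

[5] L. Cohen, D. Fried, and G. Weiss. An optimal approximation of discrete random variables with respect to the Kolmogorov distance. arXiv preprint, 2018.

[6] L. Cohen, T. Grinshpoun, and G. Weiss. Efficient one sided Kolmogorov approximation. arXiv:2207.07916, 2022.

[7] L. Cohen, S. E. Shimony, and G. Weiss. Estimating the probability of meeting a deadline in hierarchical plans. In *IJCAI*, pages 1551–1557, 2015.

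[8] A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. In *SODA*, 2018.

[9] P. De, E. J. Dunne, J. B. Ghosh, and C. E. Wells. Complexity of the discrete time-cost tradeoff problem for project networks. *Operations Research*, 45, 1997.

[10] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1, 1976.

[11] A. Gupta, A. Kumar, V. Nagarajan, and X. Shen. Stochastic load balancing on unrelated machines. In *SODA*, 2018.

[12] J. N. Hagstrom. Computational complexity of PERT problems. *Networks*, 18, 1988.

[13] J. Kleinberg, Y. Rabani, and É. Tardos. Allocating bandwidth for bursty connections. *SIAM Journal on Computing*, 30, 2000.

[14] J. Li and A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. In *FOCS*, 2011.

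[15] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. In *STOC*, 2013.

[16] D. Reimer. Proof of the van den Berg–Kesten conjecture. *Combinatorics, Probability and Computing*, 9, 2000.

[17] D. Segev and S. Singla. Efficient approximation schemes for stochastic probing and prophet problems. In *EC*, 2021.

[18] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26, 1983.

[19] J. van den Berg and H. Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 22, 1985.

[20] C. Zhou, D. Wang, and T. Reps. The best of times, the worst of times: Moment-based analysis of probabilistic cost structures. arXiv:2607.25361, 2026.
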